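# Tractable Objectives Are Reward Machines: On the Expressivity–Tractability Tradeoff in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Expressive formalisms for specifying objectives in reinforcement learning (RL) tend to be hard to optimise, but existing hardness results treat one kind of objective at a time. We locate the boundary of tractability for all functions from finite trajectories to the reals, with accuracy measured in bits. Under a non-uniform form of the hypothesis FPT ≠ W[P], a formalism admits polynomial-time planning if and only if its objectives can be approximated by reward machines of polynomial size with transition-dependent discounting. The proof is a single reduction from circuit satisfiability that works for every objective and never inspects it. If exhaustive search is essentially optimal for circuit satisfiability, then so is dynamic programming on the product of the environment with the smallest machine. Two further characterisations are unconditional. Policies with polynomially many memory states suffice exactly when small reward machines exist, and linear programs of polynomial size exist exactly when small undiscounted reward machines exist. Finally, under the first hypothesis, every tractable smooth function of the trajectory lottery is a small reward machine to first order.

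## 1 Introduction

Objectives in RL can be specified with Markov rewards, temporal logic, reward machines, nonlinear utilities of one or several returns, or arbitrary functions of the trajectory. Subramani et al. (2024) order seventeen such formalisms by expressivity. They suspect that the most expressive ones cannot be optimised efficiently, and they leave open how expressivity trades off against tractability.

One route to tractability is well known. If an objective can be written as a small reward machine, then we can attach the machine to the environment and use dynamic programming (Bacchus et al., 1996; Toro Icarte et al., 2022). It is natural to hope for other routes. An objective might have low rank, a small nondeterministic automaton, or some algebraic structure that a better planner could exploit.

In this paper, we show that for high-accuracy planning there is no other route. Take any function from trajectories of length $n$ to the reals, and let $N$ be the number of states in the smallest reward machine that approximates it. We construct small environments in which choosing the first action requires deciding the satisfiability of a circuit with about $\log(N/n)$ inputs. In related environments, every near-optimal policy needs $\Omega(N/n)$ memory states, and every linear programming formulation needs $(N/n)^{\Omega(1)}$ inequalities. We assume nothing about how the objective is described or whether it is computable, and we allow unlimited preprocessing of it.

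Section 2 gives the definitions, and Section 3 states the results. Section 4 discusses related work and limitations. Appendix A examines our assumptions, and Appendix B proves the results of Section 3.

## 2 Preliminaries

### 2.1 Basic definitions

To use one objective in many environments, we let it depend on a sequence of *labels*, as is usual for reward machines and temporal logic. Fix an alphabet $\Sigma$ of size $\sigma\ge2$, a letter $c_0\in\Sigma$, and a horizon $n$. An integer $k\ge1$ specifies the accuracy $2^{-k}$. Throughout, logarithms are to base 2 and

$$\ell:=k+n\sigma .$$

**Definition 2.1 (Environment).** An environment $E$ is a finite acyclic Markov decision process (MDP) with an initial state and rational transition probabilities. Each transition either emits a label from $\Sigma$ or is *silent*. Every complete trajectory emits exactly $n$ labels. We write $|E|$ for the bit length of the list of transitions.

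Silent transitions are steps in which nothing relevant to the objective happens. Appendix A.2 considers environments without them.

**Definition 2.2 (Policy).** Policies may be stochastic and history-dependent, and they observe labels. A policy has $M$ *memory states* if its action distribution depends only on the current state and on a variable with $M$ values. This variable is updated, possibly at random, from its previous value and the latest transition.

**Definition 2.3 (Objective).** An objective is a function $f:\Sigma^n\to[0,1]$. The value $J_f(\pi)$ of a policy is the expectation of $f$ on the emitted word. We write $Q_f(a)$ for the best value of a policy whose first action is $a$. A policy or first action is *$\varepsilon$-optimal* if its value is within $\varepsilon$ of the maximum.

This is the finite-horizon form of Functions from Trajectories to Reals (FTR) in Subramani et al. (2024). It contains the finite-horizon forms of Markov rewards, temporal logic, reward machines, and their inner nonlinear and inner multi-objective formalisms.

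### 2.2 Formalism definitions

**Definition 2.4 (Reward machine).** A reward machine has a finite state set $U$, a start state $u_0$, transitions $\delta_U:U\times\Sigma\to U$, rewards $R:U\times\Sigma\to[-1,1]$ and discounts $\gamma:U\times\Sigma\to[0,1]$. Its return from $u$ is zero on the empty word, and otherwise

$$G_u(cx)=R(u,c)+\gamma(u,c)\,G_{\delta_U(u,c)}(x).$$

It is *undiscounted* if $\gamma\equiv1$. Let $N_k(f)$ be the least number of states of a machine with $|G_{u_0}(x)-f(x)|\le2^{-k}$ for all $x\in\Sigma^n$. Let $N^\circ_k(f)$ be the same quantity for undiscounted machines.

Storing the whole history shows that $N_k(f)\le N_k^\circ(f)\le\sigma^n$. A constant discount can be absorbed into the rewards by adding a step counter, so conventional reward machines are undiscounted up to a factor $n$ in size. A machine with error $2^{-k}$ orders two policies as $f$ does whenever their values differ by more than $2^{1-k}$.

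**Definition 2.5 (Planning cost).** Fix a universal randomised random-access machine. A *procedure* is a program for it, which may contain arbitrary data. Its *cost* is its length plus its worst-case running time. Let $T_f(s,k)$ be the least cost of a procedure that, given any environment with $|E|\le s$, outputs a $2^{-k}$-optimal first action with probability at least $2/3$.

The procedure may depend on $f$ in any way, so a lower bound on $T_f$ applies to every representation of the objective.

**Definition 2.6 (LP formulation).** The occupancy measure $\mathrm{occ}(\pi)$ lists the probability that $\pi$ traverses each transition of $E$. An *LP formulation* of $(E,f)$ with accuracy $\varepsilon$ is a system of linear equations and inequalities in variables $(o,v)$ and any auxiliary variables, such that:

1. for every policy $\pi$, the point $(\mathrm{occ}(\pi),J_f(\pi))$ extends to a solution;
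2. for every solution, some policy has $\mathrm{occ}(\pi)=o$ and $J_f(\pi)\ge v-\varepsilon$.

Its size is the number of inequalities.

Such a formulation lets us optimise $f$ together with Markov rewards and expected-cost constraints.

**Definition 2.7 (Formalism).** A formalism is any set of specifications $\mathcal O$, each with an objective $f_{\mathcal O}$ and a size $|\mathcal O|\ge n\sigma$. The alphabet and horizon may vary with $\mathcal O$. We say that a formalism:

- *compiles to reward machines* if $N_k(f_{\mathcal O})\le\mathrm{poly}(|\mathcal O|,k)$, and *to undiscounted reward machines* if this holds for $N_k^\circ$;
- is *tractable* if $T_{f_{\mathcal O}}(s,k)\le\mathrm{poly}(|\mathcal O|,s,k)$;
- *has small policies* if every environment has a $2^{-k}$-optimal policy with $\mathrm{poly}(|\mathcal O|,|E|,k)$ memory states;
- *has small linear programs* if every environment has an LP formulation of accuracy $2^{-k}$ and size $\mathrm{poly}(|\mathcal O|,|E|,k)$.

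#### 2.2.1 Additional machinery

Let $\mathrm{Sat}(m,g)$ be the least cost of a procedure that decides, with error probability at most $1/3$, the satisfiability of Boolean circuits with $m$ inputs and at most $g$ gates. Gates are NOT and binary AND and OR. Each of our conditional results uses one of the following hypotheses.

- **(H1)** For every $c$ there is a $q$ with $\mathrm{Sat}(\lceil q\log g\rceil,g)>g^c$ for all large $g$.
- **(H2)** There is an $\varepsilon>0$ with $\mathrm{Sat}(m,m)\ge2^{m^\varepsilon}$ for all large $m$.
- **(H3)** For every $\delta>0$ there is a $q$ with $\mathrm{Sat}(m,m^q)\ge2^{(1-\delta)m}$ for all large $m$.

(H1) is the non-uniform, almost-everywhere form of FPT ≠ W[P] (see Abrahamson et al., 1995). (H2) says that NP needs circuits of size $2^{m^{\Omega(1)}}$. (H3) says that exhaustive search is essentially optimal for general circuits. We do not use the Exponential Time Hypothesis; see Appendix A.1.

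## 3 Results

Our main result is the following characterisation.

**Theorem 3.1.** *For every formalism:*

1. *Assuming (H1), it is tractable if and only if it compiles to reward machines.*
2. *It has small policies if and only if it compiles to reward machines.*
3. *It has small linear programs if and only if it compiles to undiscounted reward machines.*

*With quasi-polynomial bounds in place of polynomial bounds, part 1 holds assuming (H2).* Proof: B.4.

The theorem follows from bounds that hold for each objective separately, which are summarised in Table 1.

| Resource | Sufficient in every environment | Necessary in some environment | Hypothesis |
|---|---|---|---|
| Memory states | $N$ | $N/16n$ | none |
| Linear inequalities | $N^\circ s+1$ | $(N^\circ/2n)^{0.58}-1$ | none |
| Planning cost | $Ns\cdot\mathrm{poly}(\ell,\log s)$ | $(Ns)^{1-\delta}-s$ | (H3) |

*Table 1: Bounds in terms of the machine sizes $N,N^\circ$ and the environment size $s$. The lower bounds demand more bits of accuracy than the machine provides, as specified below.*

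### 3.1 Positive Results

The upper bounds come from the usual product construction.

**Proposition 3.2.** *For every objective, $T_f(s,k)\le N_{k+2}(f)\,s\,(\ell+\log s)^{O(1)}$. Every environment has a $2^{-k}$-optimal policy with $N_{k+2}(f)$ memory states, and an LP formulation of accuracy $2^{-k}$ and size at most $N^\circ_{k+1}(f)|E|+1$.* Proof: B.1.

For tasks that either succeed or fail, machine size is essentially the size of the minimal deterministic automaton.

**Proposition 3.3.** *Let $f$ be the indicator of a subset of $\Sigma^n$ whose minimal deterministic automaton has $D$ states. For all $k\ge3$,*

$$(D-n-2)/n\le N_k(f)\le N_k^\circ(f)\le D .$$

Proof: B.1.

The results below therefore show that the cost of determinisation is unavoidable for every individual finite-horizon temporal specification.

### 3.2 Negative Results

**Theorem 3.4 (One reduction for all objectives).** *There is a randomised algorithm with the following properties. It takes $\Sigma,n,k$ and $r$ circuits, each with $m\ge1$ inputs, at most $g$ gates and depth at most $d\le g$. In time $r(\ell+g+\log r)^{O(1)}$, it outputs an environment with two first actions, "yes" and "no". Call "yes" correct if some circuit is satisfiable, and "no" correct otherwise.*

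*For every objective $f$ with $N_k(f)>n2^m$, with probability at least $9/10$,*

$$Q_f(\text{correct})-Q_f(\text{incorrect})\ge2^{-O(\ell+d+\log r)} .$$

*All implied constants are absolute.* Proof: B.3.

The algorithm is not given $f$. In particular, consider any sequence $f_j$ with $N_{k_j}(f_j)>n_j2^j$, where $k_j,n_j,\sigma_j$ are polynomially bounded and computable in time $\mathrm{poly}(j)$. Planning for this sequence is NP-hard under uniform randomised reductions.

The proof has four steps. First, a large machine is needed only if many histories leave the agent with different preferences about the future. Second, two random lotteries over futures give each of these histories its own numerical fingerprint. Third, hashing the fingerprints produces truth assignments. Finally, the agent's own optimisation evaluates the circuit, because a *choice* between values $A$ and $B$ is worth $|A-B|/2$ more than a *coin flip* between them. Absolute values and linear combinations are enough to compute both the hash and the circuit.

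**Corollary 3.5 (The product construction is optimal).** *Assume (H3). For every $\delta\in(0,1)$ there is a $c$ such that, for every objective $f$, every $k$ and every $s\ge\ell^c$,*

$$T_f\big(s,\lceil\ell+\log s\rceil^c\big)\ \ge\ \big(N_k(f)\,s\big)^{1-\delta}-s .$$

Proof: B.4.

The next two results need no hypothesis.

**Theorem 3.6 (Memory).** *There is an absolute constant $c$ such that, for every $f$ and $k$, there is an environment of size at most $\ell^c$ in which every $2^{-c\ell}$-optimal policy has at least $N_k(f)/16n$ memory states.* Proof: B.3.

**Theorem 3.7 (Linear programs).** *There is an absolute constant $c$ such that, for every $f$ and $k$, there is an environment of size at most $\ell^c$ for which every LP formulation of accuracy $2^{-c\ell}$ has size at least $(N_k^\circ(f)/2n)^{0.58}-1$.* Proof: B.3.

In both theorems, the environment has polynomial size even when the machine is exponentially large.

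Finally, we consider Functions from Trajectory Lotteries to Reals (FTLR), which lie above FTR in the expressivity hierarchy. Here an objective is a function $J:\Delta(\Sigma^n)\to\mathbb R$ of the distribution of the emitted word. For an integer $h\ge0$, call $f:\Sigma^n\to[0,1]$ an *$h$-tangent* of $J$ at $\mu$ if, for all $\nu\in\Delta(\Sigma^n)$ and $\lambda\in[0,1]$,

$$\big|J((1-\lambda)\mu+\lambda\nu)-J(\mu)-\lambda(\mathbb E_\nu f-\mathbb E_\mu f)\big|\le2^h\lambda^2 .$$

**Theorem 3.8 (Nonlinear objectives).** *Assume (H1). Consider a formalism of such objectives whose optimal values can be approximated within $2^{-k}$ at cost $\mathrm{poly}(|\mathcal O|,|E|,k)$. If $f$ is an $h$-tangent of $J_{\mathcal O}$ at the lottery generated by a Markov chain $C$, then $N_k(f)\le\mathrm{poly}(|\mathcal O|,|C|,h,k)$.* Proof: B.4.

Here a Markov chain is an environment with one action in each nonterminal state.

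## 4 Discussion and Related Work

Pitis (2019), Shakerinava and Ravanbakhsh (2022) and Bowling et al. (2023) derive Markov rewards with transition-dependent discounts from axioms on preferences. Theorem 3.1 reaches the same representation from a computational premise. An expected-utility objective that can be optimised efficiently is, up to the chosen accuracy, a Markov reward of this kind on a polynomially larger state space.

The closest structural result is due to Kozachinskiy (2020). He proves that a continuous payoff has positional optimal policies in all MDPs exactly when it is multi-discounted, which in our terms means a one-state machine. That theorem does not concern computation, and it does not restrict the size of the environment. Our lower bounds must expose exponentially many distinct preferences within one small environment.

Hardness is known for many particular objectives. Examples include temporal logic (Courcoubetis and Yannakakis, 1995), mean–variance criteria (Mannor and Tsitsiklis, 2011), cost thresholds (Haase and Kiefer, 2015), single-trajectory entropy (Mutti et al., 2022), piecewise-constant utilities (Bertrand et al., 2026) and max@$k$ objectives (Poiani et al., 2026). Each of these reductions uses the form of its objective, and several establish hardness for classes beyond NP. We know of no earlier lower bound on planning time that applies to every objective. In form, our results resemble those of Grohe (2007) and Marx (2010), who show that treewidth governs the complexity of constraint satisfaction on every class of constraint graphs.

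Several of our tools come from earlier work. Balaji et al. (2019) simulate $(\max,+)$ programs with MDPs and remove subtraction by means of offsets. Lemma B.2 is a variant of this idea. Gaubert and Vlassopoulos (2025) relate neural networks to games and MDPs. We use iterated tent maps as in Telgarsky (2016), and hashing in the style of Carter and Wegman (1979). Lemma B.1 is an approximate Myhill–Nerode construction. The final step of Theorem 3.7 follows the method developed for the correlation polytope (Yannakakis, 1991; Fiorini et al., 2015; Braun et al., 2015; Kaibel and Weltge, 2015). The main new ingredient is Lemma B.4, which extracts arbitrary bit patterns from an unknown objective.

### 4.1 Limitations and Future Work

Our notion of tractability requires cost polynomial in $\log(1/\varepsilon)$, as dynamic programming achieves for Markov rewards. The characterisation is false for cost polynomial in $1/\varepsilon$ (Appendix A.4), and that regime remains open. We also study only planning in known environments, so our results give no bounds on sample complexity.

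Our environments may contain silent transitions. Without them, we obtain a weaker reduction (Appendix A.2).

The characterisation of tractability extends to infinite horizons when the influence of late labels decays geometrically (Appendix A.3). It does not cover objectives determined by the tail of a trajectory, such as limit-average reward. For nonlinear functions of the lottery, we prove only a necessary condition.

## 5 Conclusion

For expected-utility objectives on finite trajectories, the size of the smallest reward machine governs the memory needed for high-accuracy planning and, under hypotheses on circuit satisfiability, the time as well. Its undiscounted counterpart governs the size of linear programs. Other formalisms may be more convenient to write, but any that is tractable in our sense compiles to reward machines.

## Reproducibility Statement

This paper contains no experiments. The model and hypotheses are stated in Section 2, and the proofs appear in the appendices.

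## A Appendix: Further Discussion

### A.1 The complexity hypotheses

Part 1 of Theorem 3.1 needs some hypothesis. If an objective is computable in polynomial time, then depth-first search computes its optimal values in polynomial space. So if PSPACE had polynomial-size circuits, the objectives in Proposition A.3 would be tractable despite needing exponentially large machines.

Recent preprints refute the Exponential Time Hypothesis, which concerns formulas with bounded clause width (OpenAI, 2026; see MIT Hardness Group et al., 2026). To our knowledge, they do not affect (H1)–(H3). Kundu et al. (2026) list the uniform deterministic analogue of (H3) as not ruled out even for CNF formulas of unrestricted width. Hypothesis (H1) already follows if $\mathrm{Sat}(m,m^q)\ge2^{\varepsilon m}$ for some $q,\varepsilon>0$ and all large $m$.

We require hardness at all large sizes because an arbitrary formalism might contain complex objectives only at a sparse set of sizes.

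### A.2 Environments without silent transitions

**Proposition A.1.** *There is an absolute constant $c$ such that, if $m\ge c(\sqrt\ell+d)\log\sigma$, then Theorem 3.4 holds with environments that have no silent transitions. The running time and environment size grow by a factor $\sigma^{O(\sqrt\ell+d)}$.* Proof: B.3.

For example, take objectives over a fixed alphabet with $N_k(f)=2^{\Omega(\ell)}$. A polynomial-cost planner for environments without silent transitions would solve 3-SAT on $m=\Theta(\ell)$ variables at cost $2^{O(\sqrt m)}$. This contradicts the Satisfiability Hypothesis of Stearns and Hunt (1990), taken in the same non-uniform sense as (H1)–(H3).

### A.3 Infinite horizons

Let each specification, of size $|\mathcal O|\ge\sigma$, give a function $F:\Sigma^\omega\to[0,1]$. Suppose that $|F(\xi)-F(\xi')|\le2^{-k}$ whenever $\xi$ and $\xi'$ share their first $|\mathcal O|k$ labels. Lipschitz utilities of discounted returns are examples, when the effective horizon is counted in $|\mathcal O|$. Environments are now finite MDPs with no terminal states and no silent cycles. Define the *truncations* $f_n(w)=F(wc_0^\omega)$ for $w\in\Sigma^n$, with size $|\mathcal O|+n\sigma$.

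**Proposition A.2.** *Assuming (H1), such a formalism is tractable if and only if its truncations compile to reward machines.*

*Proof.* By Theorem 3.1, it suffices to show that the formalism is tractable exactly when its truncations are. To plan for $f_n$, add a loop emitting $c_0$ at each terminal state and plan for $F$. To plan for $F$, unroll the environment until it has emitted $n=|\mathcal O|(k+2)$ labels. Replacing $F$ by $f_n$ changes values by at most $2^{-k-2}$, so a $2^{-k-1}$-optimal action for $f_n$ is $2^{-k}$-optimal for $F$. ∎

### A.4 Low accuracy

**Proposition A.3.** *For $w,x\in\{0,1\}^j$, let $f(wx)=\mathbf 1[w\ne x]$. Then $N_3(f)\ge2^j$, but an $\varepsilon$-optimal policy can be found in time $\mathrm{poly}(|E|,1/\varepsilon)$.*

*Proof.* The $2^j$ functions $x\mapsto f(wx)$ are distinct and nonconstant, so the proof of Proposition 3.3 gives $N_3(f)\ge2^j$.

Fix a deterministic stationary policy $\pi_0$. From each state reached on emitting the $j$th label, list the words that $\pi_0$ then emits with probability greater than $\varepsilon$. At most $1/\varepsilon$ prefixes of each length are this likely, so the lists can be built one letter at a time in polynomial time. Let $H$ be their union.

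Let $f'$ be 0 on $\{ww:w\in H\}$ and 1 elsewhere. Then $f'\ge f$, and $f'$ has a machine with $O(j|H|+j)$ states. Follow an optimal policy for $f'$, but switch to $\pi_0$ if the first half $w$ is not in $H$. For $w\in H$ the two objectives agree, and for $w\notin H$ the policy obtains at least $1-\varepsilon$. Its value under $f$ is thus within $\varepsilon$ of the optimum for $f'$, which is at least the optimum for $f$. ∎

## B Appendix: Theorems and Proofs

For a real function $g$ on a finite set, write $\operatorname{osc}g=\max g-\min g$. This is a seminorm. Write $\bar g=(g-\min g)/\operatorname{osc}g$, with $\bar g=0$ if $g$ is constant. The norm $\|\cdot\|$ is the supremum norm.

The *residual* of $f$ after $w\in\Sigma^t$ is $f_w(x)=f(wx)$. A set $Z\subseteq\Sigma^t$ is *$\eta$-separated* if $\operatorname{osc}f_w\ge\eta$ for all $w\in Z$, and $\|\bar f_w-\bar f_{w'}\|>\eta$ for all distinct $w,w'\in Z$.

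### B.1 Upper Bounds

*Proof of Proposition 3.2.* Take a machine with error $2^{-k-2}$. Run backward induction on pairs of an environment state and a machine state, leaving the machine unchanged on silent transitions. Values are bounded by $n\le s$. Hence arithmetic with $O(k+\log s)$ bits performs each backup with error at most $2^{-k-3}/s$, and the procedure needs to store the machine only to this precision.

Backups are nonexpansive and paths have length at most $s$. So the computed value is within $2^{-k-3}$ of both the optimal machine return and the machine return of the greedy policy. That policy is therefore $3\cdot2^{-k-2}$-optimal for $f$. Its memory is the machine state. Each transition is processed once per machine state, which gives the cost bound.

For the LP, take an undiscounted machine with error $2^{-k-1}$. Use one nonnegative variable for each state-action pair of the product, with the flow conservation equations. The solutions are exactly the visit probabilities of policies. The occupancy measure $o$ and the expected machine return $G$ are linear in these variables. Adding $v\le G+2^{-k-1}$ gives the formulation. ∎

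*Proof of Proposition 3.3.* For the upper bound, use the automaton and pay reward 1 on entering its accepting state.

For the lower bound, take a machine with error $1/8$. Suppose $w$ leads to state $u$ and $f_w$ is nonconstant. The return on $wx$ is $F(x)=A+BG_u(x)$ for constants $A$ and $B\ge0$, so

$$F=(1-\bar G_u)\min F+\bar G_u\max F .$$

Since $\min F$ and $\max F$ are within $1/8$ of 0 and 1, we have $\|F-\bar G_u\|\le1/8$, and thus $\|f_w-\bar G_u\|\le1/4$. Distinct nonconstant residuals at the same length must therefore lead to different states.

The automaton has at most $N_k(f)$ such residuals at each of $n$ lengths. It also has at most $n+1$ residuals that are identically 1, and one rejecting sink. ∎

### B.2 Extracting Bits from an Arbitrary Objective

**Intuition:** If few histories are separated, then a machine can remember one representative for each cluster of histories. Its discounts keep track of how much is still at stake.

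To handle undiscounted machines, define an objective of horizon $n+1$ by

$$f^+(xc)=\tfrac12\big(f(x)+\mathbf 1[c\ne c_0]\big).$$

**Lemma B.1.** *Let $m\ge1$.*

*(a) If $N_k(f)>n2^m$, then $f$ has a $2^{-\ell}$-separated set of $2^m$ histories of some length $1\le t<n$.*

*(b) If $N_k^\circ(f)>n2^m$, then $f^+$ has a $2^{-\ell-\sigma}$-separated set of $2^m$ histories of some length $1\le t<n$.*

*Proof.* Let $\eta=2^{-k}/n$. Then $\eta\ge2^{-\ell}$ and $\eta/6\ge2^{-\ell-\sigma}$. For nonempty $w$, put $\mathrm{lo}(w)=\min f_w$, $\mathrm{st}(w)=\operatorname{osc}f_w$ and $p_w=\bar f_w$. For the empty history, put $\mathrm{lo}=0$, $\mathrm{st}=1$ and $p=f$. In all cases, $f_w=\mathrm{lo}(w)+\mathrm{st}(w)p_w$.

(a) For each $1\le t<n$, scan the histories of length $t$ with $\mathrm{st}(w)\ge\eta$ in order of decreasing $\mathrm{st}$. Put $w$ into $Z_t$ unless an existing member $z$ has $\|p_w-p_z\|\le\eta$. Then $Z_t$ is $\eta$-separated. Every scanned $w$ has a representative $z\in Z_t$ with $\|p_w-p_z\|\le\eta$ and $\mathrm{st}(z)\ge\mathrm{st}(w)$.

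Build a machine whose states are the empty history, the members of the sets $Z_t$, and a sink with zero rewards. Set

$$R(z,c)=\frac{\mathrm{lo}(zc)-\mathrm{lo}(z)}{\mathrm{st}(z)},\qquad \gamma(z,c)=\frac{\mathrm{st}(zc)}{\mathrm{st}(z)} .$$

Both lie in $[0,1]$. The successor $z'$ is the representative of $zc$ if $\mathrm{st}(zc)\ge\eta$, and the sink otherwise. Then

$$\mathrm{st}(z)\big(p_z(cx)-G_z(cx)\big)=\mathrm{st}(zc)\big(p_{zc}(x)-G_{z'}(x)\big).$$

If $z'$ is the sink, the right side has absolute value below $\eta$. Otherwise, its absolute value is at most $\eta+\mathrm{st}(z')\|p_{z'}-G_{z'}\|$. Backward induction gives $\mathrm{st}(z)\|p_z-G_z\|\le(n-|z|)\eta$, so the machine has error at most $2^{-k}$. It has at most $2+(n-1)\max_t|Z_t|$ states. Hence some $|Z_t|$ exceeds $2^m$.

(b) Put $g_w=f_w-\mathrm{lo}(w)$. Let $Z_t\subseteq\Sigma^t$ be maximal subject to $\|g_w-g_{w'}\|>\eta$ for distinct members. Use $\gamma\equiv1$ and $R(z,c)=\mathrm{lo}(zc)-\mathrm{lo}(z)$. Move to a member $z'$ with $\|g_{zc}-g_{z'}\|\le\eta$, or to the sink after $n$ labels. Since $g_z(cx)-G_z(cx)=g_{zc}(x)-G_{z'}(x)$, the error is again at most $n\eta$. So some $|Z_t|$ exceeds $2^m$.

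We have $\operatorname{osc}f^+_w\ge1/2$. The normalised residual of $f^+$ is $\omega_w(g_w(x)+\mathbf 1[c\ne c_0])$, where $\omega_w=1/(1+\mathrm{st}(w))\ge1/2$. Suppose two of these are within $\eta/6$. Comparing $c=c_0$ with $c\ne c_0$ gives $|\omega_w-\omega_{w'}|\le\eta/3$. It follows that $\omega_w\|g_w-g_{w'}\|\le\eta/6+\eta/3$, and so $\|g_w-g_{w'}\|\le\eta$. Thus $Z_t$ is $(\eta/6)$-separated for $f^+$. ∎

**Intuition:** An environment cannot evaluate the objective. It can, however, offer lotteries over futures, and differences between optimal values can then be combined like the signals in a neural network.

Fix $1\le t<n$ and let $x_0=c_0^{\,n-t}$. For a distribution $\mu$ on $\Sigma^{n-t}$, put $\Delta_\mu g=\mathbb E_\mu g-g(x_0)$. This is linear in $g$, and $|\Delta_\mu g|\le\operatorname{osc}g$. Given rational product distributions $\mu_X$ and $\mu_Y$, define

$$X(w)=\Delta_{\mu_X}f_w,\qquad Y(w)=\Delta_{\mu_Y}f_w\qquad(w\in\Sigma^t).$$

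A *network* consists of layers of *units*. Layer 0 consists of $X$ and $Y$. A unit in layer $j\ge1$ is either the absolute value of a unit in layer $j-1$, or a rational linear combination of units in layer $j-1$. An integer $\Lambda_j\ge2$ bounds the sum of the absolute coefficients of each combination in layer $j$. The *scale* of the network is $\Lambda=\prod_j\Lambda_j$.

Write $V_w(y)$ for the optimal value from state $y$ when the labels so far are $w$.

**Lemma B.2.** *From $\mu_X,\mu_Y$ and a network, one can construct in polynomial time an environment fragment with states $u^+,u^-$ for each unit $u$. If $u$ is in layer $j$, every path from $u^\pm$ takes $j$ silent steps and then emits $n-t$ labels. For every objective and every $w\in\Sigma^t$,*

$$V_w(u^+)-V_w(u^-)=\frac{u(w)}{\Lambda_1\cdots\Lambda_j}.$$

*Proof by construction.* Let $X^+$ and $Y^+$ start chains that emit words from $\mu_X$ and $\mu_Y$. Let $X^-$ and $Y^-$ start chains that emit $x_0$. This settles layer 0.

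In layer $j$, send any probability not assigned below to one fixed state of layer $j-1$. Its contribution cancels in each difference.

If $u=\sum_ic_iv_i$, give $u^+$ one action, which moves to $v_i^{\operatorname{sign}c_i}$ with probability $|c_i|/\Lambda_j$. Give $u^-$ the same action with all signs reversed. The claim follows by linearity.

If $u=|v|$, give $u^+$ two actions. One moves to $v^+$ and the other to $v^-$, each with probability $2/\Lambda_j$. Give $u^-$ one action, which moves to each of $v^+$ and $v^-$ with probability $1/\Lambda_j$. With $A=V_w(v^+)$ and $B=V_w(v^-)$, the difference is

$$\frac{2\max(A,B)-A-B}{\Lambda_j}=\frac{|A-B|}{\Lambda_j}.\qquad∎$$

**Lemma B.3.** *Let $\delta\in(0,1)$ be a power of two, and let $\kappa=\delta^2/(4(8\sigma)^n)$. One can sample a rational product distribution $\mu$ in time $\mathrm{poly}(n,\sigma,\log(1/\delta))$ such that, for every fixed $g:\Sigma^{n-t}\to\mathbb R$,*

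$$\Pr\big[\,|\Delta_\mu g|<\kappa\operatorname{osc}g\,\big]\le\delta .$$

*Proof.* We may assume $\operatorname{osc}g=1$. Draw independent uniform $y_{i,c}\in[0,1]$ for $i\le n-t$ and $c\in\Sigma$, and put

$$P(y)=\sum_x\big(g(x)-g(x_0)\big)\prod_iy_{i,x_i}.$$

The coefficients lie in $[-1,1]$. Some word $x^*$ has a coefficient of absolute value at least $1/2$.

For $y$ uniform on $[0,1]$ and $A\ne0$, we have $\mathbb E|Ay+B|^{-1/2}\le\sqrt8\,|A|^{-1/2}$, the worst case being $B=-A/2$. Apply this to $y_{1,x_1^*}$, conditionally on the other variables. Its coefficient is a polynomial of the same form in the later positions, so we can continue with $y_{2,x_2^*}$, and so on. This gives $\mathbb E|P|^{-1/2}\le(2\cdot8^n)^{1/2}$. By Markov's inequality, $|P|\ge\delta^2/(2\cdot8^n)$ with probability at least $1-\delta$.

Round each $y_{i,c}$ up to a positive multiple of $2^{-b}$. This changes $P$ by at most $n\sigma^n2^{-b}$, which is at most $\delta^2/(4\cdot8^n)$ for a suitable $b=O(n\log\sigma+\log(1/\delta))$. The rounded variables can be sampled directly. Let the $i$th marginal of $\mu$ be proportional to the rounded values $y_{i,c}$. Then $\Delta_\mu g$ equals the rounded $P$ divided by a positive number that is at most $\sigma^n$. ∎

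**Intuition:** The ratio $X/|Y|$ depends only on the normalised residual, and it takes different values on separated histories. We hash this ratio and read off bits with the tent map. No division is needed, because we can carry $|Y|$ through the network as the unit of measurement.

**Lemma B.4.** *Let $1\le m\le\ell$ and $1\le B\le\ell$ be integers. In time $2^B\ell^{O(1)}$, without access to $f$, one can sample $\mu_X,\mu_Y$ and a network with last layer $|Y|,z_1,\dots,z_m$, and compute a number $\zeta$ with $2^{-O(\ell)}\le\zeta\le1$, such that:*

1. *The network has depth $O(\ell/B)$ and scale $2^{O(\ell)}$. The depth, the scale and $\zeta$ depend neither on $t$ nor on the random choices.*
2. *Suppose $Z\subseteq\Sigma^t$ is $2^{-\ell}$-separated and $|Z|=2^m$. For each $\alpha\in\{\pm1\}^m$, with probability at least $1/8$, some $w\in Z$ satisfies*

$$|Y(w)|\ge\zeta\quad\text{and}\quad\alpha_iz_i(w)\ge\zeta\ \text{ for all }i .$$

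In this case, we say that $w$ *realises* $\alpha$.

*Proof.* Put $\eta=2^{-\ell}$ and $\delta=4^{-m}/2$, and take $\kappa$ from Lemma B.3. Let $K$ be the least power of two that is at least $2/(\kappa\eta)$. Then $\log K=O(\ell)$. Set $\zeta=2^{-m-1}/K$.

**Step 1: fingerprints.** Sample $\mu_Y$ and $\mu_X$ independently by Lemma B.3. Except with probability $2^m\delta$, every $w\in Z$ has $|Y(w)|\ge\kappa\operatorname{osc}f_w$. Condition on such a $\mu_Y$, and put

$$h_w=\frac{f_w}{|Y(w)|},\qquad\theta(w)=\Delta_{\mu_X}h_w=\frac{X(w)}{|Y(w)|}.$$

Then $\operatorname{osc}h_w\ge1$ and $\bar h_w=\bar f_w$. For distinct $w,w'\in Z$, the function $\bar f_w-\bar f_{w'}$ takes both a nonpositive and a nonnegative value, so its oscillation exceeds $\eta$. By the triangle inequality,

$$\eta<\operatorname{osc}(\bar h_w-\bar h_{w'})\le\frac{\operatorname{osc}(h_w-h_{w'})+|\operatorname{osc}h_w-\operatorname{osc}h_{w'}|}{\operatorname{osc}h_w}\le2\operatorname{osc}(h_w-h_{w'}).$$

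Now apply Lemma B.3 to $\mu_X$ and each difference $h_w-h_{w'}$. There are at most $2^m+\binom{2^m}{2}\le4^m$ failure events in total. So with probability at least $1/2$, all distinct $w,w'\in Z$ satisfy

$$|Y(w)|\ge2/K,\qquad|\theta(w)|\le K/2,\qquad|\theta(w)-\theta(w')|\ge1/K.\tag{1}$$

Assume (1) from now on.

**Step 2: hashing.** Define the tent map $\tau(v)=1-2|v|$ and the wave $W(x)=4\operatorname{dist}(x,\mathbb Z)-1$. They satisfy $W(2x)=\tau(W(x))$. Let

$$S_\alpha=\big\{x\in\mathbb R/\mathbb Z:\ \alpha_iW(2^{i-1}x)>0\text{ for all }i\le m,\ \ |W(2^mx)|\le\tfrac12\big\}.$$

The wave sends the uniform distribution on $\mathbb R/\mathbb Z$ to the uniform distribution on $[-1,1]$. The tent map sends each half of $[-1,1]$ affinely onto the whole. Hence $S_\alpha$ has measure $p=2^{-m-1}$.

For $1\le j\le m$, the iterate $\tau^j$ is $2^m$-Lipschitz and $\tau^j(0)=\pm1$. The last condition in $S_\alpha$ therefore implies

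$$\alpha_iW(2^{i-1}x)\ge2^{-m-1}\qquad(x\in S_\alpha,\ i\le m).\tag{2}$$

Draw $\lambda\in[0,K]$ and $\rho\in[0,1]$ independently and uniformly, and put $\psi(w)=\lambda\theta(w)+\rho$. Modulo 1, $\psi(w)$ is uniform and independent of $\lambda$. By (1), $\psi(w')-\psi(w)$ is a function of $\lambda$ that is uniform on an interval of length at least 1, so its density modulo 1 is at most 2. Two given histories thus both land in $S_\alpha$ with probability at most $2p^2$. By inclusion–exclusion, some $w\in Z$ lands in $S_\alpha$ with probability at least

$$2^mp-\tbinom{2^m}{2}\,2p^2\ge\tfrac14 .$$

Round $\lambda$ and $\rho$ down to multiples of $2^{-2m-3}/K$, and use the rounded values from now on. This moves $\psi(w)$ by at most $2^{-2m-3}$. Since $W$ is 4-Lipschitz, it moves each $W(2^{i-1}\psi(w))$ by at most $2^{-m-2}$. By (1) and (2), it now suffices to build a network with

$$z_i(w)=|Y(w)|\,W(2^{i-1}\psi(w))\qquad(w\in Z).$$

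The overall success probability is then at least $\frac12\cdot\frac14$.

**Step 3: the network.** Two layers compute $y=|Y|$ and $x=(\lambda X+\rho y)/K^2$. On $Z$ we have $x/y=\psi/K^2\in[-1,1]$.

For $v\in[-1,1]$ we have $v=W((v+1)/4)$, so $\tau^j(v)=W(2^{j-2}v)$ for $j\ge2$. With $L=2+2\log K$, the required output is therefore $z_i=y\,\tau^{L+i-1}(x/y)$.

For $y>0$ and $|x|\le y$,

$$y\,\tau^j(x/y)=(2^j-1)y+2^j\sum_{a=1}^{2^j-1}(-1)^a\,\big|x+(1-a2^{1-j})y\big| .$$

Indeed, both sides equal $-y$ at $x=-y$, and their slopes in $x$ alternate between $2^j$ and $-2^j$ at the same breakpoints. For $j\le B$, this formula uses three layers and $O(2^B)$ units, and it contributes a factor $4^{B+1}$ to the scale.

Compute each $z_i$ with $\lceil(L+m)/B\rceil$ such stages, carrying $y$ forward and padding with identity stages where necessary. Since $L+m=O(\ell)$, the bounds on size, depth and scale follow. ∎

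We take $B=1$ except in the proof of Proposition A.1.

### B.3 Lower Bounds

*Proof of Theorem 3.4.* We may assume $n\ge2$ and $m\le\ell$, since otherwise no objective satisfies the hypothesis.

Evaluate a circuit $C$ on a real vector $z$ by reading AND, OR and NOT as minimum, maximum and negation. Call the result $\tilde C(z)$. By induction on gates, under the assignment $(\mathbf 1[z_i>0])_i$, every gate with a positive value is true and every gate with a negative value is false. Moreover, each gate value equals $\pm z_i$ for some $i$. This gives two facts:

- If $C$ is unsatisfiable, then $\tilde C(z)\le0$ for *every* real vector $z$.
- If $\alpha$ satisfies $C$ and $\alpha_iz_i\ge\zeta$ for all $i$, then $\tilde C(z)\ge\zeta$.

For each circuit $C$ and each $1\le t<n$, create 18 independent *blocks* by Lemma B.4. Put $p=\sigma^{-n}/(18rn)$ and $\beta=p\zeta/2$. Extend the network of each block so that it computes

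$$\mathrm{out}=\max(\tilde C(z),0)-\beta|Y| .$$

Maxima and minima are given by $(u+v\pm|u-v|)/2$, so this takes $O(d+1)$ more layers with $\Lambda_j=2$. Pad all blocks to a common depth and a common scale $\Lambda=2^{O(\ell+d)}$, and apply Lemma B.2 to each.

After either first action, the environment picks a block uniformly and emits $t$ independent uniform labels, where $t$ belongs to that block. It then enters the block's state $\mathrm{out}^+$ if the action was "yes", and $\mathrm{out}^-$ if it was "no". During this phase, its state records only the action, the block and the time. The construction takes the stated time, and Lemma B.2 gives

$$Q_f(\text{yes})-Q_f(\text{no})=\Lambda^{-1}\,\mathbb E_{\text{block},\,w}[\mathrm{out}(w)].$$

Each pair of a block and a history has probability at least $p$. Also, $|Y|\le1$ everywhere.

Lemma B.1(a) provides a separated set at some length $t$. For a fixed circuit and a fixed $\alpha$, one of the 18 blocks for this $t$ has a history realising $\alpha$, except with probability $(7/8)^{18}<1/10$.

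If some circuit is satisfiable, choose that circuit and a satisfying assignment $\alpha$. Then $\mathbb E[\mathrm{out}]\ge p\zeta-\beta=\beta$. If none is satisfiable, choose any circuit and any $\alpha$. The first term of $\mathrm{out}$ vanishes in every block, so $\mathbb E[\mathrm{out}]\le-\beta p\zeta=-2\beta^2$. In both cases, the correct action wins by at least $2\beta^2/\Lambda\ge2^{-O(\ell+d+\log r)}$. ∎

*Proof of Proposition A.1.* Use the same construction with $B=\lceil\sqrt\ell\rceil$. Let the first transition both select the block and emit the first label. The only silent steps are then the $D=O(\sqrt\ell+d)$ steps through the network. For $c$ large enough we have $2^m>\sigma^D$, so the separated set has length $t>D$. Discard all blocks with $t\le D$.

Emit only the first $t-D$ uniform labels, forming a word $w'$. With the last of these transitions, draw $w''\in\Sigma^D$ uniformly and store it in the state. Emit the letters of $w''$ during the $D$ network steps. These letters are known in advance and do not depend on the actions, so the optimal value at $u^\pm$ is $V_{w'w''}(u^\pm)$. The analysis is unchanged, and the size grows by a factor $2^{O(B)}\sigma^{O(D)}$. ∎

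*Proof of Theorem 3.6.* Write $N=N_k(f)$. The claim is trivial if $N\le2n$. Otherwise, let $m\ge1$ be maximal with $n2^m<N$, so that $2^m\ge N/2n$. By Lemmas B.1(a) and B.4 and averaging, some draw realises at least $2^m/8$ patterns. Fix that draw, and one history for each of these patterns.

The environment emits a uniform $w\in\Sigma^t$ and arrives at a single hub state. It then draws $i\in\{1,\dots,m\}$ uniformly and offers a choice between $z_i^+$ and $z_i^-$.

Suppose a policy has $M<2^m/8$ memory states. For each chosen history, select a memory state that has conditional probability at least $1/M$ at the hub. Two histories select the same state, and their patterns differ at some index $i$. Given that memory state and that index, the action distribution is the same for both histories. For one of them, it chooses wrongly with probability at least $1/2$, and this loses at least $\zeta/\Lambda$. The policy is therefore suboptimal by at least

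$$\frac{\sigma^{-n}\zeta}{2mM\Lambda}\ge2^{-O(\ell)} .$$

For $c$ large enough, every $2^{-c\ell}$-optimal policy thus has $M\ge2^m/8\ge N/16n$. ∎

**Intuition for Theorem 3.7:** We let the agent mark any set of histories at no cost. If a marked history has bit pattern $a$, then its optimal decisions write the products $a_ia_j$ into the occupancy measure. Any LP formulation must therefore describe the cone generated by these products, which is known to require many inequalities.

We use the following result of Kaibel and Weltge (2015): *if $A,B\subseteq\{0,1\}^m$ and $a\cdot b\ne1$ for all $(a,b)\in A\times B$, then at most $2^m$ pairs in $A\times B$ have $a\cdot b=0$.*

*Proof of Theorem 3.7.* Write $N=N_k^\circ(f)$. We may assume $N>2n$. Let $m\ge1$ be maximal with $n2^m<N$.

**The environment.** Apply Lemmas B.1(b) and B.4 to $f^+$, whose parameter is $\ell+\sigma\le2\ell$. Since $2^m(7/8)^{8m}<1$, there are $8m$ draws that together realise every pattern. Extend each network with units $z_{ij}=\min(z_i,z_j)$, indexed by $I=\{(i,j):1\le i\le j\le m\}$. Place these units in one layer, and let $\Lambda=2^{O(\ell)}$ be the common scale.

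The environment picks a draw and emits $w\in\Sigma^t$, with each combination having probability $p=1/(8m\sigma^t)$. The agent chooses "on" or "off", which is recorded in the state. The environment then draws $(i,j)\in I$ uniformly, and the agent makes a *decision*: $+$ leads to $z_{ij}^+$, and $-$ leads to $z_{ij}^-$.

Finally, replace the last of the $n+1$ labels by a silent transition to a terminal state named after that label. This gives an environment for $f$ of size $\ell^{O(1)}$. In it, $J_{f^+}(\pi)$ equals $J_f(\pi)/2$ plus a linear function of $\mathrm{occ}(\pi)$.

**Valid inequalities.** Across all draws and histories, the units $z_i$ take at most $8m^2\sigma^t$ values. Choose $\varepsilon\in(0,\zeta)$ at distance at least $\varepsilon_0=\zeta/(16m^2\sigma^t+2)$ from all of them. For each draw and history, put $a_i=\mathbf 1[z_i>\varepsilon]$. Every $a\in\{0,1\}^m$ occurs. Define

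$$\Phi(\pi)=J_{f^+}(\pi)+\frac{\varepsilon}{\Lambda}\Pr_\pi[\text{the decision is }-],$$

and let $\Phi^*$ be its maximum. Under $\Phi$, "on" and "off" are equally good, while $+$ is better than $-$ by $(z_{ij}-\varepsilon)/\Lambda$. So $+$ is optimal exactly when $a_ia_j=1$. Calling a suboptimal decision a *mistake*, we have

$$\Phi^*-\Phi(\pi)\ge\frac{\varepsilon_0}{\Lambda}\Pr_\pi[\text{mistake}].$$

Put $M_{ij}=|I|\Pr_\pi[\text{on},(i,j),+]$. For $b\in\{0,1\}^m$, define

$$\Gamma_b=\Pr_\pi[\text{on}]-\sum_ib_iM_{ii}+2\sum_{i<j}b_ib_jM_{ij}.$$

For a policy that makes no mistakes, $\Gamma_b=\mathbb E[\mathbf 1_{\text{on}}(1-a\cdot b)^2]$. For any policy, $\Gamma_b$ differs from this nonnegative quantity by at most $2|I|\Pr_\pi[\text{mistake}]$. With $C=2|I|\Lambda/\varepsilon_0$, every policy therefore satisfies $\Gamma_b+C(\Phi^*-\Phi)\ge0$.

Both $\Gamma_b$ and $\Phi$ are affine functions of $(o,v)=(\mathrm{occ}(\pi),J_f(\pi))$. Only $\Phi$ depends on $v$, with coefficient $1/2$. By condition 2 of Definition 2.6, every solution of a formulation with accuracy $2^{-c\ell}$ satisfies

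$$S_b:=\frac{\Gamma_b+C(\Phi^*-\Phi)+C2^{-c\ell}}{p}\ge0 .$$

Let $\pi_a$ be a $\Phi$-optimal policy that chooses "on" for exactly one combination of draw and history, which has pattern $a$. Then

$$S_b(\pi_a)=(1-a\cdot b)^2+\delta,\qquad\delta=C2^{-c\ell}/p .$$

Put $H=m^2+1$. Since $C/p\le2^{O(\ell)}$, we can choose $c$ so that $\delta<4^{-m}/H$. All the numbers $S_b(\pi_a)$ are then at most $H$.

**Counting.** Suppose the formulation has $P-1$ inequalities, where $P<(3/2)^m$. By Farkas' lemma, each $S_b$ agrees on the solution set with a nonnegative combination of the $P-1$ slacks and the constant 1. Extend each $\pi_a$ to a solution. This gives nonnegative functions $u_e,v_e$ with

$$S_b(\pi_a)=\sum_{e=1}^Pu_e(a)v_e(b).$$

Discard terms that are identically zero, and rescale the others so that $\|u_e\|=\|v_e\|\le\sqrt H$. Let $A_e$ and $B_e$ be the sets on which $u_e$ and $v_e$ are at least $1/(P\sqrt H)$.

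On $A_e\times B_e$, the entries are at least $1/(P^2H)>\delta$, so $a\cdot b\ne1$ there. If $a\cdot b=0$, then some term is at least $1/P$, so $(a,b)$ lies in some $A_e\times B_e$. There are $3^m$ such pairs, and each rectangle contains at most $2^m$ of them. This contradicts $P<(3/2)^m$. Hence $P\ge(3/2)^m\ge(N/2n)^{0.58}$. ∎

### B.4 The Characterisation and Its Consequences

We first restate Theorem 3.4 as an unconditional inequality. There is an absolute constant $c_1$ such that, whenever $m\ge1$, $N_k(f)>n2^m$, $e\ge0$ and $g\ge m+e$,

$$\mathrm{Sat}(m+e,g)\le c_1\Big(T_f\big(s_0,\,c_1(\ell+g)\big)+s_0\Big),\qquad s_0=2^e(\ell+g)^{c_1}.\tag{3}$$

To see this, fix the last $e$ inputs of the given circuit in all $2^e$ ways. The constants can be produced with three extra gates. Apply Theorem 3.4 to the resulting list of circuits, run the planner a constant number of times, and output the majority answer.

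*Proof of Theorem 3.1.* Proposition 3.2 gives all three "if" directions. Since $\ell\le|\mathcal O|+k$, Theorems 3.6 and 3.7 give the "only if" directions of parts 2 and 3.

Suppose the formalism is tractable, and put $g=|\mathcal O|+k$. If $N_k(f_{\mathcal O})>n2^m$, then $m\le\ell\le g$. So (3) with $e=0$ gives $\mathrm{Sat}(m,g)\le g^c$, where $c$ depends only on the formalism. Take $q$ from (H1) for this $c$, and set $m=\lceil q\log g\rceil$. For all large $g$ we must have

$$N_k(f_{\mathcal O})\le n2^m\le2g^{q+1}.$$

For the remaining values of $g$, the bound $N_k\le\sigma^n$ is a constant. Hence the formalism compiles to reward machines.

Now suppose planning has quasi-polynomial cost. If $N_k(f_{\mathcal O})>2n$, let $m$ be maximal with $n2^m<N_k(f_{\mathcal O})$. By (3) with $g=m$ and $e=0$, $\mathrm{Sat}(m,m)$ is at most quasi-polynomial in $|\mathcal O|+k$. Under (H2), $m$ is therefore at most polylogarithmic in $|\mathcal O|+k$. So $N_k(f_{\mathcal O})\le2n2^m$ is quasi-polynomial. The converse again follows from Proposition 3.2. ∎

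*Proof of Corollary 3.5.* Write $N=N_k(f)$. We may assume $(Ns)^{1-\delta}>s$, which gives $N>s^\delta>2n$ for $c$ large enough. Let $m$ be maximal with $n2^m<N$. Put $e=\lfloor(1-\delta/4)\log s\rfloor$ and $M=m+e\le\ell+\log s$. Take an integer $q\ge1$ from (H3) for $\delta/2$, and apply (3) with $g=M^q$.

For $c$ large enough, the condition $s\ge\ell^c$ ensures that $s_0\le s$, that $c_1(\ell+g)\le\lceil\ell+\log s\rceil^c$, and that $M$ is large enough for (H3). Writing $T$ for the planning cost in the corollary, we obtain

$$c_1(T+s)\ge2^{(1-\delta/2)M}\ge\Big(\frac{Ns^{1-\delta/4}}{4n}\Big)^{1-\delta/2}\ge(Ns)^{1-\delta}\,\frac{s^{\delta/4}}{4n}.$$

The last factor exceeds $c_1$ for $c$ large enough. ∎

*Proof of Theorem 3.8.* Regard the tuples $(\mathcal O,C,h,f)$ as the specifications of a new formalism, with objective $f$ and size $|\mathcal O|+|C|+h$. By Theorem 3.1, it suffices to show that this formalism is tractable.

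Let $\mu$ be the lottery generated by $C$, and put $\lambda=2^{-k-h-2}$. Given an environment $E$ and a first action $a$, construct $E_a$ as follows. With probability $1-\lambda$ it runs $C$, and with probability $\lambda$ it runs $E$ with first action $a$. Its achievable lotteries are exactly the mixtures $(1-\lambda)\mu+\lambda\nu$, where $\nu$ is achievable in $E$ starting with $a$. By the definition of a tangent, the optimal value of $J_{\mathcal O}$ in $E_a$ is within $2^h\lambda^2=\lambda2^{-k-2}$ of

$$J_{\mathcal O}(\mu)-\lambda\mathbb E_\mu f+\lambda Q_f(a).$$

Estimate each of these optimal values within $\lambda2^{-k-2}$, using medians of repeated runs so that all estimates are accurate with probability at least $2/3$. This has polynomial cost. The first two terms above do not depend on $a$, so the action with the largest estimate is $2^{-k}$-optimal for $f$. ∎
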